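\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Th}{Theorem}
\newtheorem{Rem}{Remark}
\def\wh{\widehat}\def\wt{\widetilde}\def\bR{\mathbb{R}}\def\1{\mathbf{1}}
\def\mF{\mathcal{F}}\def\mG{\mathcal{G}}\def\mH{\mathcal{H}}\def\mL{\mathcal{L}}
\def\mN{\mathcal{N}}\def\mS{\mathcal{S}}\def\mT{\mathcal{T}}\def\mE{\mathcal{E}}
\def\la{\langle}\def\ra{\rangle}
\def\pf{\noindent Proof: }\def\done{\hfill$\square$\medskip}

\begin{document}
\title{\bf Minimax Rates for the Nested Deep Learning Model\\ with Many Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nested deep learning (NDL) model detects epileptic spikes by pooling $d$ channels of a brain recording with unknown softmax weights and passing the result through an unknown link. Its existing theory states consistency under an assumed curvature condition. We replace that condition by a stability inequality, proved with a constant free of $d$, and obtain minimax rates without logarithmic gaps. Let $\phi_g$ and $\phi_\omega$ be the usual regression rates for the classes containing the link and the softmax scores. For fixed $d$, the joint minimax rate is $\phi_g(n)+\phi_\omega(n)$. If the background signal is independent of the segment of interest, or has a known conditional law, the minimax rate for the weights is $d^{-1}\phi_\omega(n/d)$ for all $2\le d\le n$, even when the link is only Lipschitz. Joint consistency is then possible exactly when $d/n\to0$. Under unknown dependence, the complexity of the link can force a polynomially slower rate for the weights.
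\end{abstract}

\section{Introduction}

Clinicians who read electroencephalography (EEG) or magnetoencephalography (MEG) recordings need to know both when a spike occurs and which channels carry it. The NDL model of Wei et al.\ (2024) addresses both questions. It assigns softmax weights to the channels and predicts the presence of a spike from the weighted signals through a link function. The fitted weights are used to localize spikes, so their accuracy matters separately from the accuracy of prediction.

Several lines of work provide theory for related models. Horowitz and Mammen (2007) obtain optimal rates for nested regression models with unknown univariate links. Schmidt-Hieber (2020) shows that sparse ReLU networks nearly attain the minimax prediction rate for compositions of H\"older functions. Zucker et al.\ (2025) and Zucker, Lu and Seroussi (2026) derive minimax rates for pairwise attention-style interactions from a coercivity inequality. Their responses are linear in the interaction function, with no softmax denominator and no link after pooling. For NDL itself, the only result we know is Theorem 1 of Wei et al.\ (2024), with its quantitative version, their Theorem S1. It states that the maximum likelihood estimators of the link and the weights are consistent.

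That result leaves two problems open. The first concerns its hypotheses. Their Condition (C6) assumes that the expected Hessian of the likelihood controls the errors of both functions, which is the main difficulty in separating them. Moreover, their Conditions (C2) and (C4) cannot hold together as $n\to\infty$. They force the depth and sparsity of the link network to satisfy $L_g\gtrsim\log n$ and $s_g/L_g\gtrsim\log n$, and they also require $(s_g/L_g)^{L_g/2}\le M_L$ for a constant $M_L$.

The second problem is the rate. Write $\phi_n=\phi_g(n)+\phi_\omega(n)$. Even if $M_L$ is treated as a constant, their bound is at least of order
\begin{equation}\label{eq:old}
\phi_n^{1/2}n^{-1/4}+d\,\phi_g(n)+d^2\phi_\omega(n).
\end{equation}
They describe it as $\phi_n$ up to depth and logarithmic factors, but the first term is polynomially larger for smooth classes. The bound also charges the weights for the complexity of the link, which has thousands of arguments in their applications. No lower bound is given.

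We address both problems. For the first, we prove that the prediction error controls the error of the weights whenever the background signal varies and the link responds to it. For the second, we construct an estimator of the weights that does not need a consistent estimate of the link. Under a condition on the background law, its risk is of order $d^{-1}\phi_\omega(n/d)$, and the link is then estimated with risk $\phi_g(n)+\phi_\omega(n/d)$. We give matching lower bounds for the weights and for the joint loss, and show that the condition on the background law cannot be dropped.

Section~\ref{sec:model} describes the model and the stability inequality. Section~\ref{sec:est} contains the estimators and their rates, and Section~\ref{sec:conc} discusses limitations. All proofs are in the supplementary material.

We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors or matrices, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the entrywise norms. For functions, $\|\cdot\|_\infty$ is the supremum norm and $\|\cdot\|_P$ is the $L_2$ norm under the covariate law. Constants, including those in $\lesssim$ and $\asymp$, may depend on $T,p,K,\kappa$ and the indices of the function classes below. They never depend on $n$ or $d$.

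\section{Model}\label{sec:model}

We observe $n$ independent copies $(Y_i,X_i,Z_i)$ of $(Y,X,Z)$. Here $Y\in\{0,1\}$ indicates a spike, $X\in[-1,1]^{d\times T}$ is a segment recorded on $d\ge2$ channels, and $Z\in[-1,1]^{d\times p}$ is its background. Let $x_l$ be the $l$th row of $x$ and let $J=\1_T\1_p^\top$. Score functions $\omega=(\omega_1,\ldots,\omega_p)$ define a $d\times p$ weight matrix and a pooled signal by
\[
\{\alpha_\omega(x)\}_{lk}=\frac{e^{\omega_k(x_l)}}{\sum_{l'=1}^de^{\omega_k(x_{l'})}},\qquad
S_\omega(x,z)=x^\top\alpha_\omega(x)+\la\alpha_\omega(x),z\ra J .
\]
The pooled signal lies in $\mS=[-p-1,p+1]^{T\times p}$. Its first term is attention pooling as in Ilse et al.\ (2018). With $h(y)=\log(1+e^y)$, the NDL model is
\[
\Pr(Y=1\mid X,Z)=h'\{f^*(X,Z)\},\qquad f^*=g^*\circ S_{\omega^*}.
\]
Put $\alpha^*=\alpha_{\omega^*}$ and $S^*=S_{\omega^*}$. We use the losses
\[
R_g(g)=\|g\circ S^*-g^*\circ S^*\|_P^2,\qquad
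R_\alpha(\alpha)=\int\|\alpha(x)-\alpha^*(x)\|^2\,dP_X(x).
\]
The loss in Theorem 1 of Wei et al.\ (2024) is $R_g+R_\alpha$. Bounded scores always give $R_\alpha\lesssim1/d$, so for growing $d$ we also consider the stronger loss $R_g+dR_\alpha$.

Fix $K\ge1$ and $\kappa\in(0,1)$. For $\tau\in\{-1,1\}$, say that $g^*$ \emph{has direction $\tau$} on a set $D\subset\mS$ if $\tau\{g^*(s+vJ)-g^*(s)\}\ge\kappa v$ whenever $v>0$ and $s,s+vJ\in D$. Neighborhoods in $\mS$ are closed and refer to $\|\cdot\|_\infty$.
\begin{enumerate}
\item[(A1)] The functions $g^*,\omega_1^*,\ldots,\omega_p^*$ are bounded by $K$, and $|g^*(s)-g^*(s')|\le K\|s-s'\|_\infty$ on $\mS$.
\item[(A2)] For $P_X$-almost every $x$ there is a point $z_x\in\bR^{d\times p}$ with two properties.

(i) For every orthonormal pair $e_1,e_2$, the law of $(\la e_1,Z-z_x\ra,\la e_2,Z-z_x\ra)$ given $X=x$ is at least $\kappa$ times Lebesgue measure on the disc of radius $\kappa$ about the origin.

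(ii) The link $g^*$ has a direction, which may depend on $x$, on the $\kappa$-neighborhood of $S^*(x,z_x)$.
\end{enumerate}
Taking coordinate directions in (i) shows that $z_x\in[-1+\kappa,1-\kappa]^{d\times p}$.

\begin{Pro}\label{pro:1}
Assume (A1) and (A2). For all scores $\omega$ bounded by $K$ and every measurable $g$,
\begin{equation}\label{eq:stab}
R_\alpha(\alpha_\omega)\lesssim\|g\circ S_\omega-f^*\|_P^2 .
\end{equation}
Suppose in addition that, for some $\epsilon\ge0$,
\begin{equation}\label{eq:lip}
|g(s)-g(s')|\le K\|s-s'\|_\infty+2\epsilon\qquad(s,s'\in\mS).
\end{equation}
Then $R_g(g)\lesssim\|g\circ S_\omega-f^*\|_P^2+dR_\alpha(\alpha_\omega)+\epsilon^2$.
\end{Pro}

\begin{Rem}\rm
Some condition like (A2)(ii) is needed. A constant link carries no information on the weights, although Proposition 1 of Wei et al.\ (2024) does not exclude it. Condition (A2) places no restriction on the law of $X$, and the link need not be globally monotone.

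For fixed $d$, (A2) holds for some $\kappa$ if the scores are continuous, $g^*$ is continuously differentiable, the conditional density of $Z$ is bounded below on the cube, and $f^*(x,\cdot)$ is nonconstant for each $x$ in the support of $X$. Indeed, each such $x$ has an interior $z$ at which the derivative of $g^*$ along $J$ is nonzero. The same $z$ serves a neighborhood of $x$, and the support is compact. Part (i) holds uniformly in $d$ for a uniform background (Lemma~\ref{lem:tools}). Conditions of this kind on planar projections are used for learning halfspaces by Diakonikolas et al.\ (2020).
\end{Rem}

\section{Deep Learning Estimation}\label{sec:est}

\subsection{Function classes and the likelihood estimator}

We use the composition classes of Schmidt-Hieber (2020).

\begin{Def}
Let $\mathcal C_t^\beta(K)$ consist of the functions on $\bR^t$ for which the supremum norms of all derivatives up to order $k=\lceil\beta\rceil-1$, and the $(\beta-k)$-H\"older seminorms of those of order $k$, sum to at most $K$. The class $\mG=\mG(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ consists of the compositions $g_q\circ\cdots\circ g_0$, where $g_u:\bR^{d_u}\to\bR^{d_{u+1}}$, $d_{q+1}=1$, and each component of $g_u$ is a function in $\mathcal C_{t_u}^{\beta_u}(K)$ of $t_u$ coordinates. Its effective smoothness indices, complexity and rate are
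\[
\beta_u^*=\beta_u\prod_{v>u}\min(\beta_v,1),\qquad
\varrho=\max_u\frac{t_u}{\beta_u^*},\qquad \phi(r)=r^{-2/(2+\varrho)} .
\]
\end{Def}
By Whitney's extension theorem, defining the components on cubes instead changes only $K$. We take a class $\mG_g$, restricted to $\mS$, and classes $\mG_{\omega_k}$, restricted to $[-1,1]^T$. Their rates are $\phi_g$ and $\phi_{\omega_k}$, and $\phi_\omega=\max_k\phi_{\omega_k}$.
\begin{enumerate}
\item[(A3)] $\omega_k^*\in\mG_{\omega_k}$ for $k=1,\ldots,p$.
\item[(A4)] $g^*\in\mG_g$.
\end{enumerate}

For a class $\mG$ and $r\ge1$, let $\mF(r)$ be the ReLU networks with depth $\lceil C_0\log(er)\rceil$, hidden widths $\lceil C_0r\phi(r)\rceil$ and at most $C_0^2r\phi(r)\log(er)$ nonzero parameters, where $C_0$ is a large constant. Inputs are rescaled to the unit cube, parameters lie in $[-1,1]$, and outputs are bounded by $K$. Lemma~\ref{lem:net} gives a finite subfamily $\mF^\circ(r)\subset\mF(r)$ with
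\begin{equation}\label{eq:thin}
\log|\mF^\circ(r)|\lesssim r\phi(r),\qquad
\sup_{f\in\mG}\min_{f'\in\mF^\circ(r)}\|f-f'\|_\infty\le C_1\phi(r)^{1/2}.
\end{equation}
A link network is \emph{admissible} if it satisfies (\ref{eq:lip}) with $\epsilon=C_1\phi_g(n)^{1/2}$. Under (A1) and (A4), the approximant of $g^*$ in $\mF_g^\circ(n)$ is automatically admissible. The negative log-likelihood is
\[
\mL(f)=n^{-1}\sum_{i=1}^n\big[h\{f(X_i,Z_i)\}-Y_if(X_i,Z_i)\big].
\]

\begin{Th}\label{th:1}
Assume (A1)--(A4) and $n\ge2$. Let $(\wh g,\wh\omega)$ minimize $\mL(g\circ S_\omega)$ over $g\in\mF_g(n)$ and $\omega_k\in\mF_{\omega_k}(n)$. Then
\[
E\,R_\alpha(\alpha_{\wh\omega})\lesssim\phi_n\log^3n .
\]
If the minimization is restricted to admissible $g$, the same bound holds, and also $E\,R_g(\wh g)\lesssim d\,\phi_n\log^3n$. If the classes $\mF$ are replaced by $\mF^\circ$, these statements hold without the factor $\log^3n$.
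\end{Th}
The first statement concerns the unmodified estimator of Wei et al.\ (2024). Admissibility is imposed for the link because the likelihood evaluates $\wh g$ at $S_{\wh\omega}$, whereas $R_g$ evaluates it at $S^*$. These two variables can have mutually singular laws. The proof is in Section~\ref{sec:pf1}.

\subsection{Estimating the weights at their own rate}

The rate in Theorem~\ref{th:1} includes $\phi_g$, even for the weights. We remove this term under one more condition.
\begin{enumerate}
\item[(A5)] For almost every $x$ and every unit $e$, $E(\la e,Z-z_x\ra^2\mid X=x)\le K^2$. In addition, either (i) the conditional law of $Z$ given $X$ is known, or (ii) $Z$ is independent of $X$, with unknown law.
\end{enumerate}
For fixed $d$ the moment bound holds for large $K$. In case (i), let $Q_x$ be the law of $Z$ given $X=x$. In case (ii), let $Q_x$ be the empirical law of $Z_1,\ldots,Z_n$, for every $x$.

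The estimator rests on the following observation. If $\omega$ is correct, moving $z$ orthogonally to $\alpha_\omega(x)$ leaves the spike probability unchanged, whatever the link is. We test this in the direction suggested by a competing candidate $\omega'$. Put
\[
n_d=n/d,\qquad \ell=\frac{\kappa}{16\sqrt p},\qquad \nu=\frac{\kappa h''(K)}2,\qquad
m=\max\big[1,\lfloor c_1\{n_d/\log(en_d)\}^{1/2}\rfloor\big],
\]
where $c_1^2=\kappa\ell^2/(272p)$. The candidates form the set $\Omega=\prod_k\mF^\circ_{\omega_k}(n_d)$.

\medskip\noindent{\bf Cells.}
Cut $[-\ell,\ell]^2$ into $4m^2$ closed squares of side $\ell/m$. Given $z_0$ and an orthonormal pair $e_1,e_2$, a \emph{cell} $B$ is the preimage of one square under $z\mapsto(\la e_1,z-z_0\ra,\la e_2,z-z_0\ra)$. Set ${\rm sgn}(B)=1$ for squares in the upper half and ${\rm sgn}(B)=-1$ for the others. Call $z_0$ \emph{regular} for a probability measure $Q$ if, for every orthonormal pair and each of its cells,
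\[
Q(B)\ge\frac{\kappa\ell^2}{2m^2},\qquad\int|\la e_1,z-z_0\ra|\,dQ(z)\le4K .
\]

\noindent{\bf Guides.}
The point and the direction in (A2) are unknown, but a bounded number of coarse guesses suffices. Partition $\mS$ into a fixed number of cubes of side at most $\kappa/4$. Fix a finite set $\Omega_0$ such that every $\omega^*$ in (A3) has some $\bar\omega\in\Omega_0$ with $\sup_{x,z}\|S_{\bar\omega}-S_{\omega^*}\|_\infty\le\kappa/8$ for all $d$. Such a set exists by Lemmas~\ref{lem:net} and~\ref{lem:soft}. A \emph{guide} is a pair $\gamma=(\bar\omega,\tau)$, where $\bar\omega\in\Omega_0$ and $\tau:\mS\to\{-1,0,1\}$ is constant on each cube. The set $\Gamma$ of guides does not depend on $n$ or $d$.

Fix a finite ordered subset $\mathcal Z$ of $[-1+\kappa,1-\kappa]^{d\times p}$ that is $\ell$-dense in the Euclidean norm. Given $\gamma$ and $x$, \emph{select} the first $z_0\in\mathcal Z$ that is regular for $Q_x$ and has $\tau_0:=\tau\{S_{\bar\omega}(x,z_0)\}\ne0$.

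\medskip\noindent{\bf Contrasts.}
For $\omega,\omega'\in\Omega$, let $a=\alpha_\omega(x)$ and $a'=\alpha_{\omega'}(x)$, and let $w=w(x)$ be the component of $a'$ orthogonal to $a$. Using the cells at the selected point with $e_1=a/\|a\|$ and $e_2=w/\|w\|$, define
\[
\psi(x,z)=\frac{\tau_0\|w\|}{2m^2\ell}\sum_B{\rm sgn}(B)\frac{1\{z\in B\}}{Q_x(B)} .
\]
Set $\psi(x,\cdot)=0$ if $w=0$ or no point is selected. The estimator is
\[
\wt\omega\in\arg\min_{\omega\in\Omega}\ \max_{\omega'\in\Omega,\,\gamma\in\Gamma}\mT(\omega,\omega',\gamma),\qquad
\mT=\frac1n\sum_{i=1}^n\big\{Y_i\psi(X_i,Z_i)-\nu\|w(X_i)\|^2\big\}.
\]
Finally, let $\wt g$ minimize $\mL(g\circ S_{\wt\omega})$ over admissible $g\in\mF_g^\circ(n)$.

The contrast is a planar finite-difference version of the average derivatives of H\"ardle and Stoker (1989); see also Yuan et al.\ (2023). Estimation by pairwise tests on a net follows Birg\'e (1983), and penalized minimax moment criteria appear in Dikkala et al.\ (2020). Working in one plane at a time is what allows an unknown law of dimension $dp$ with no smoothness.

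\begin{Lem}\label{lem:mean}
Assume (A1)--(A3) and (A5). For each $(\omega,\omega',\gamma,x)$ there is $\lambda\in[-K,K]$ such that, with $a^*=\alpha^*(x)$,
\[
\Big|\int\psi(x,z)\,h'\{f^*(x,z)\}\,dQ_x(z)-\lambda\la a^*,w\ra\Big|
\lesssim\|w\|\Big\{\frac1{m\sqrt d}+\min(\|a^*-a\|,\|a^*-a'\|)\Big\}.
\]
There are a nonrandom guide $\gamma^*$ and an event $\mE$, determined by the measures $Q_x$, with $\Pr(\mE^c)\lesssim1/n_d$ and the following property. On $\mE$, for $\gamma=\gamma^*$, one can take $\lambda\ge2\nu$ for all $\omega,\omega'$ and almost every $x$.
\end{Lem}

\begin{Th}\label{th:2}
Assume (A1)--(A3) and (A5). For all $2\le d\le n$,
\[
E\,R_\alpha(\alpha_{\wt\omega})\lesssim d^{-1}\phi_\omega(n/d).
\]
If (A4) also holds, then
\[
E\{R_g(\wt g)+dR_\alpha(\alpha_{\wt\omega})\}\lesssim\phi_g(n)+\phi_\omega(n/d).
\]
\end{Th}
Lemma~\ref{lem:mean} is proved in Section~\ref{sec:pfl} and Theorem~\ref{th:2} in Section~\ref{sec:pf2}. The lemma shows that a nearly correct candidate passes every test and exposes every distant candidate. Bernstein's inequality then makes the comparison uniform.

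\subsection{Lower bounds}

In this subsection $K$ is sufficiently large and $\kappa$ sufficiently small, depending only on $T$, $p$ and the class indices. Infima are over all estimators. Call a layer $u$ of a class \emph{critical} if $t_u/\beta_u^*=\varrho$ and $t_u\le\min(d_0,\ldots,d_u)$. The dimension restriction is the one used by Schmidt-Hieber (2020, Theorem 3).

\begin{Th}\label{th:3}
Take suprema over the models satisfying (A1)--(A5) in which $Z$ is uniform on its cube and independent of $X$.
\begin{enumerate}
\item[(a)] If $d\le n$ and some class $\mG_{\omega_k}$ with $\phi_{\omega_k}=\phi_\omega$ has a critical layer, then $\inf\sup E\,R_\alpha\gtrsim d^{-1}\phi_\omega(n/d)$.
\item[(b)] If all smoothness indices of $\mG_g$ are at least one and $\mG_g$ has a critical layer with $t_u\le Td$, then $\inf\sup E\,R_g\gtrsim\phi_g(n)$.
\item[(c)] For all classes and all $n,d$, $\inf\sup E\,R_g\gtrsim\min(1,d/n)$.
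\end{enumerate}
\end{Th}
Under the conditions of (a) and (b), both bounds of Theorem~\ref{th:2} are therefore minimax, jointly in $n$ and $d$. For fixed $d$, Theorem~\ref{th:1} then shows that the minimax risk for $R_g+R_\alpha$ under (A1)--(A4) has order exactly $\phi_n$. By (c) and Theorem~\ref{th:2}, uniform consistency in the loss $R_g+R_\alpha$ under (A1)--(A5) is possible if and only if $d/n\to0$.

The next result shows that the second part of (A5) cannot be omitted.

\begin{Th}\label{th:4}
Let $T\ge2$ and $\beta\ge1$, and let $\mG_g$ have $q=0$, $t_0=T$ and $\beta_0=\beta$. Over the models satisfying (A1)--(A4) and the moment bound in (A5), with the covariate law unknown,
\[
\inf\sup E\,R_\alpha\gtrsim d^{-1}n^{-4\beta/(T-1)} .
\]
\end{Th}
Write $\varrho_\omega$ for the largest complexity of the score classes. For fixed $d$, this bound is polynomially larger than the rate in Theorem~\ref{th:2} whenever $T>1+2\beta(2+\varrho_\omega)$. The proofs are in Sections~\ref{sec:pf3} and~\ref{sec:pf4}, and Section~\ref{sec:ex} gives examples.

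\section{Conclusion and Discussion}\label{sec:conc}

We have obtained minimax rates for the NDL model from conditions on the true link and the background signal. These conditions replace the curvature, network Lipschitz and density ratio conditions of Wei et al.\ (2024). We do not claim that their curvature condition implies ours. Under (A5), the weights can be learned as fast as if the link were known, with effective sample size $n/d$.

Several questions remain. We have not determined the minimax rate for $R_g$ alone, or the exact rate for the weights under unknown dependence. Independence of adjacent EEG windows is an idealization, and Theorem~\ref{th:4} shows why the dependence matters. Long unlabeled recordings could be used to learn it. Finally, our estimators are global optimizers tuned with known class parameters, and the constants can grow rapidly with $T$ and $p$. Attaining these rates with a practical algorithm is open.

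\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anthony, M. and Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Appl. Math.} 47, 207--217.

Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. \emph{COLT}.

Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. \emph{NeurIPS}.

H\"ardle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{J. Amer. Statist. Assoc.} 84, 986--995.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.} 35, 2589--2619.

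Ilse, M., Tomczak, J. and Welling, M. (2018). Attention-based deep multiple instance learning. \emph{ICML}.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 307--358.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897. Correction, with D. Vu (2024), \emph{Ann. Statist.} 52.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wei, F., Mo, J., Zhang, K., Shen, H., Nagarajan, S. and Jiang, F. (2024). Nested deep learning model towards a foundation model for brain signal data. arXiv:2410.03191.

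Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.

Zucker, S., Lu, F. and Seroussi, I. (2026). Statistical limits in learning multi-head attention interactions. arXiv:2612.02751.

Zucker, S., Wang, X., Lu, F. and Seroussi, I. (2025). Minimax rates for learning pairwise interactions in attention-style models. arXiv:2510.11789.\par}

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{Lem}{0}\renewcommand{\theLem}{S\arabic{Lem}}

\section{Additional Notations}

Put $N=dp$. Let $\mN(\delta,\mH)$ be the size of a smallest supremum-norm $\delta$-net contained in $\mH$. Write ${\rm Ham}$ for Hamming distance and ${\rm KL}$ for Kullback--Leibler divergence. Since $h''\le1/4$, two samples with the same covariate law and logits $f,f'$ satisfy ${\rm KL}\le n\|f-f'\|_P^2/8$.

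\section{Useful Lemmas}

\begin{Lem}\label{lem:net}
For $0<\delta\le1$ and $r\ge1$,
\[
\log\mN(\delta,\mG)\lesssim\delta^{-\varrho},\qquad
\log\mN\{\delta,\mF(r)\}\lesssim r\phi(r)\log(er)\{\log^2(er)+\log(1/\delta)\},
\]
and a family $\mF^\circ(r)$ satisfying (\ref{eq:thin}) exists.
\end{Lem}
\pf Changing the components of layer $u$ by at most $\eta$ changes the composition by at most $C\eta^{\beta_u^*/\beta_u}$. Each component is evaluated on a bounded cube, where the Kolmogorov--Tikhomirov bound gives $\eta$-entropy at most $C\eta^{-t_u/\beta_u}$. There are finitely many choices of active coordinates. Taking $\eta\asymp\delta^{\beta_u/\beta_u^*}$ proves the first bound.

We use two results of Schmidt-Hieber (2020), with the 2024 correction. First, networks with depth $L$, widths $p_j$ and $s$ nonzero parameters in $[-1,1]$ are covered by at most $\{2\delta^{-1}(L+1)\prod_j(p_j+1)^2\}^{s+1}$ balls of radius $\delta$. This gives the second bound. Second, the proof of his Theorem 1 shows that for large $r$ every member of $\mG$ is within $C\phi(r)^{1/2}$ of $\mF(r)$. For bounded $r$ the zero network has this property. Replace each point of a minimal $\phi(r)^{1/2}$-net of $\mG$ by its approximating network. Since $\phi(r)^{-\varrho/2}=r\phi(r)$, this gives (\ref{eq:thin}). \done

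\begin{Lem}\label{lem:soft}
Let $\omega,\omega'$ be bounded by $K$. Put $a=\alpha_\omega(x)$, $a'=\alpha_{\omega'}(x)$ and $v_{lk}=\omega_k(x_l)-\omega_k'(x_l)$, and let $w$ be the component of $a'$ orthogonal to $a$. Then
\begin{enumerate}
\item[(a)] $d\|a-a'\|^2\asymp\sum_k\min_{c\in\bR}d^{-1}\sum_l(v_{lk}-c)^2$;
\item[(b)] $\|S_\omega(x,z)-S_{\omega'}(x,z)\|_\infty\le2\sqrt N\|a-a'\|\lesssim\max_k\|\omega_k-\omega_k'\|_\infty$;
\item[(c)] $\|a\|^2\le p\min(1,e^{2K}/d)$ and $\|w\|^2\le\|a-a'\|^2\le(1+e^{2K})\|w\|^2$.
\end{enumerate}
\end{Lem}
\pf The Jacobian of the softmax map at a probability vector $\pi$ is ${\rm diag}(\pi)-\pi\pi^\top$. Its quadratic form is $v\mapsto\min_c\sum_l\pi_l(v_l-c)^2$. On the segment joining two score vectors, each $\pi_l$ lies in $[e^{-2K}/d,e^{2K}/d]$. The average Jacobian on this segment is therefore symmetric, annihilates constants, and has its other eigenvalues in that interval. This proves (a).

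The left side of (b) is at most $2\|a-a'\|_1$, so (b) follows from the Cauchy--Schwarz inequality and (a).

The entries of $a$ sum to $p$ and are at most $\min(1,e^{2K}/d)$, which bounds $\|a\|^2$. Write $a'=ca+w$ and sum all entries. This gives $p|1-c|\le\sqrt N\|w\|$, and hence $|1-c|\,\|a\|\le e^K\|w\|$. Now use $\|a-a'\|^2=(1-c)^2\|a\|^2+\|w\|^2$. \done

\begin{Lem}\label{lem:erm}
Let $f^*$ and all members of $\mH$ be bounded by $K$, and let $u\ge1$. With probability at least $1-2e^{-u}$, all $f,f'\in\mH$ with $\mL(f)\le\mL(f')$ satisfy
\[
\|f-f^*\|_P^2\lesssim\|f'-f^*\|_P^2+H/n,\qquad H=\log\mN(1/n,\mH)+u .
\]
\end{Lem}
\pf Let $D(f)=E\{\mL(f)-\mL(f^*)\}=E\{h(f)-h(f^*)-h'(f^*)(f-f^*)\}$. As $h''(K)\le h''\le1/4$ on $[-K,K]$, we have $D(f)\asymp\|f-f^*\|_P^2$. The loss is $1$-Lipschitz in $f$, so the summands of $\mL(f)-\mL(f^*)$ are bounded and have variance at most $CD(f)$. Bernstein's inequality and a union bound give, with the stated probability,
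\[
|\mL(f)-\mL(f^*)-D(f)|\le D(f)/2+CH/n
\]
on a minimal $1/n$-net. After increasing $C$, this holds on all of $\mH$. Thus $\mL(f)\le\mL(f')$ implies $D(f)\le3D(f')+4CH/n$. \done

\begin{Lem}\label{lem:tools}
(a) Let $Q_n$ be the empirical law of $n$ draws from $Q$. For a class of sets with growth function $\Pi$,
\[
\Pr\Big\{\sup_B\frac{Q(B)-Q_n(B)}{Q(B)^{1/2}}>\eta\Big\}\le4\Pi(2n)e^{-n\eta^2/4}.
\]
(b) Let models be indexed by $\theta\in\{0,1\}^I$, with ${\rm KL}\le1/2$ between the samples at neighboring indices. Suppose their targets satisfy $D^2(\theta,\theta')\ge\delta\,{\rm Ham}(\theta,\theta')$ for a pseudometric $D$. Then every estimator has maximal $D^2$-risk at least $\delta I/16$.

\noindent(c) If $Z$ is uniform on its cube and independent of $X$, then (A2)(i) and the moment bound in (A5) hold with $z_x=0$ and absolute constants.
\end{Lem}
\pf Part (a) is Vapnik's relative deviation inequality (Anthony and Shawe-Taylor 1993). For (b), Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives maximal Hamming risk at least $I/4$. Projecting an estimator onto the nearest target increases its distance from the truth by a factor of at most two. For (c), every planar projection of $\sqrt3Z$ is log-concave with mean zero and identity covariance. Such a density is bounded below by a positive absolute constant on the disc of radius $1/9$ (Lov\'asz and Vempala 2007, Theorem 5.14). \done

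\section{Proof of Proposition \ref{pro:1}}

Fix $x$ satisfying (A2). Let $a=\alpha_\omega(x)$ and $a^*=\alpha^*(x)$, and let $w$ be the component of $a^*$ orthogonal to $a$. We claim that
\begin{equation}\label{eq:cond}
E\{(f^*-g\circ S_\omega)^2\mid X=x\}\ge\kappa^3\ell^4\|w\|^2 .
\end{equation}
We may assume $w\ne0$. Put $e_1=a/\|a\|$, $e_2=w/\|w\|$ and $t_j=\la e_j,z-z_x\ra$. Then $g\{S_\omega(x,z)\}$ depends only on $t_1$, and
\[
f^*(x,z)=g^*\big\{S^*(x,z_x)+(t_1\la a^*,e_1\ra+t_2\|w\|)J\big\}.
\]
Let $\Delta(t_1,t_2)$ be their difference. For $t\in[-\ell,\ell]^2$, the point $z_x+t_1e_1+t_2e_2$ lies in $[-1,1]^{d\times p}$. The argument of $g^*$ is then in $\mS$ and within $\sqrt{2p}\,\ell\le\kappa/8$ of $S^*(x,z_x)$. By (A2)(ii),
\[
|\Delta(t_1,t_2+\ell)-\Delta(t_1,t_2)|\ge\kappa\ell\|w\|\qquad(|t_1|\le\ell,\ -\ell\le t_2\le0).
\]
Hence $\Delta(t_1,t_2+\ell)^2+\Delta(t_1,t_2)^2\ge\kappa^2\ell^2\|w\|^2/2$. Integrating over this rectangle of area $2\ell^2$ gives $\int_{[-\ell,\ell]^2}\Delta^2\ge\kappa^2\ell^4\|w\|^2$. Now (A2)(i) yields (\ref{eq:cond}). Integration over $x$ and Lemma~\ref{lem:soft}(c) prove (\ref{eq:stab}).

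Under (\ref{eq:lip}), Lemma~\ref{lem:soft}(b) gives
\[
|g(S^*)-g^*(S^*)|\le|g(S_\omega)-f^*|+2K\sqrt N\|a-a^*\|+2\epsilon .
\]
Squaring and integrating proves the second assertion. \done

\section{Proof of Theorem \ref{th:1}}\label{sec:pf1}

Let $\mH$ be the set of logits $g\circ S_\omega$ over which we minimize. Let $g^0$ and $\omega_k^0$ be the approximants of $g^*$ and $\omega_k^*$ from (\ref{eq:thin}) with $r=n$. In every version of the theorem, $f^0=g^0\circ S_{\omega^0}$ belongs to $\mH$. By (A1) and Lemma~\ref{lem:soft}(b),
\[
|f^0-f^*|\le\|g^0-g^*\|_\infty+K\|S_{\omega^0}-S^*\|_\infty\lesssim\phi_n^{1/2}.
\]

The Lipschitz constant of a network in $\mF_g(n)$ is at most the product of its widths, and so at most $\exp(C\log^2n)$. Cover $\mF_g(n)$ at scale $1/(4n)$ and each $\mF_{\omega_k}(n)$ at scale $\exp(-C'\log^2n)$, with $C'$ large. By Lemma~\ref{lem:soft}(b), this covers $\mH$ by balls of radius $1/(2n)$. Lemma~\ref{lem:net} now gives $\log\mN(1/n,\mH)\lesssim n\phi_n\log^3n$. For the finite classes, $\log|\mH|\lesssim n\phi_n$.

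Apply Lemma~\ref{lem:erm} with $f'=f^0$ and integrate over $u$. We obtain $E\|\wh g\circ S_{\wh\omega}-f^*\|_P^2\lesssim\phi_n\log^3n$, without the logarithms for the finite classes. Proposition~\ref{pro:1} gives all the assertions. \done

\section{Proof of Lemma \ref{lem:mean}}\label{sec:pfl}

Cells are closed, so their masses are upper semicontinuous in $(e_1,e_2)$. Regularity can therefore be checked on a countable dense set of pairs, and $\psi$ is measurable.

\medskip\noindent{\bf Step 1: regular points.}
We construct $\mE$ so that, on $\mE$ and for almost every $x$, every $z_0$ with $\|z_0-z_x\|\le\ell$ is regular for $Q_x$. Since $(1+\sqrt2)\ell<\kappa$, (A2)(i) shows that every cell at such a point has true conditional probability at least $q_0=\kappa\ell^2/m^2$. In case (i) of (A5), the first moment in the definition of regularity is at most $K+\ell$. So $\mE$ can be the whole sample space.

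In case (ii), let $Q$ be the law of $Z$, $Q_n$ its empirical law and $\mu$ its mean. We may assume that $n_d$ exceeds a large constant, since otherwise $\mE=\emptyset$ will do. Cells are intersections of four halfspaces in $\bR^N$. By Sauer's lemma, their growth function satisfies
\[
\log\Pi(2n)\le4(N+1)\log\{2en/(N+1)\}\le16N\log(en_d).
\]
The choice of $m$ gives $nq_0/16\ge17N\log(en_d)$. Apply Lemma~\ref{lem:tools}(a) with $\eta=q_0^{1/2}/2$. Outside an event of probability at most $4(en_d)^{-N}$, every cell with $Q(B)\ge q_0$ has $Q_n(B)\ge q_0/2$.

The moment bound in (A5) gives ${\rm Cov}(Z)\preceq K^2I$ and $\|\mu-z_x\|\le K$. Put
\[
V=\sup_{\|e\|=1}\int|\la e,z-\mu\ra|\,d(Q_n-Q)(z).
\]
Symmetrization and contraction give $EV\le2K(N/n)^{1/2}\le K/2$. Replacing $Z_i$ by $Z_i'$ changes $V$ by at most $\|Z_i-Z_i'\|/n$, so the Efron--Stein inequality gives ${\rm Var}(V)\le K^2N/n$. Thus $\Pr(V>K)\le4N/n$. When $V\le K$,
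\[
\int|\la e,z-z_0\ra|\,dQ_n\le2K+\|\mu-z_x\|+\ell\le4K .
\]
Let $\mE$ be the intersection of the two good events.

\medskip\noindent{\bf Step 2: the mean of a contrast.}
If $w=0$, take $\lambda=2\nu$. If $w\ne0$ and no point is selected, take $\lambda=0$. Otherwise write $\psi=\sum_B\psi_B$, with one term for each cell. Each $z$ belongs to at most four cells, so regularity gives
\begin{equation}\label{eq:psi}
|\psi|\le\sum_B|\psi_B|\le\frac{4\|w\|}{\kappa\ell^3}.
\end{equation}
Let $\varphi(u)=h'[g^*\{S^*(x,z_0)+uJ\}]$, defined when the argument of $g^*$ is in $\mS$. This function is $K$-Lipschitz, and $h'\{f^*(x,z)\}=\varphi(\la a^*,z-z_0\ra)$.

If $(t_1,t_2)$ is the center of the square defining $B$, put $u_B=\la a^*,t_1e_1+t_2e_2\ra$. Then $|u_B|\le\kappa/8$. Also $u_B$ is in the domain of $\varphi$, because $z_0+t_1e_1+t_2e_2\in[-1,1]^{d\times p}$. Let $a^\perp$ be the component of $a^*$ orthogonal to ${\rm span}(a,a')$, so that $\|a^\perp\|\le\min(\|a^*-a\|,\|a^*-a'\|)$. For $z\in B$,
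\[
|\la a^*,z-z_0\ra-u_B|\le\|a^*\|\ell/m+|\la a^\perp,z-z_0\ra| .
\]
By (\ref{eq:psi}) and the moment part of regularity,
\[
\Big|\int\psi\,h'(f^*)\,dQ_x-\sum_B\varphi(u_B)\int\psi_B\,dQ_x\Big|
\lesssim\|w\|\big(\|a^*\|/m+\|a^\perp\|\big).
\]
This has the required order, since $\|a^*\|\lesssim d^{-1/2}$. Pair each of the $2m^2$ lower cells with its translate by $\ell e_2$. Then
\[
\sum_B\varphi(u_B)\int\psi_B\,dQ_x
=\frac{\tau_0\|w\|}{2m^2\ell}\sum_{B\ \rm lower}\big\{\varphi(u_B+\ell\la a^*,e_2\ra)-\varphi(u_B)\big\}
=\lambda\la a^*,w\ra ,
\]
where $\lambda$ is an average of difference quotients of $\tau_0\varphi$. Hence $|\lambda|\le K$. If $\la a^*,e_2\ra=0$, we take $\lambda=2\nu$.

\medskip\noindent{\bf Step 3: a correct guide.}
Choose $\bar\omega\in\Omega_0$ with $\sup\|S_{\bar\omega}-S^*\|_\infty\le\kappa/8$. On each cube of the partition, let $\tau$ be the direction of $g^*$ on the $\kappa/4$-neighborhood of that cube, and let $\tau=0$ if there is none. Put $\gamma^*=(\bar\omega,\tau)$.

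Take $z'\in\mathcal Z$ with $\|z'-z_x\|\le\ell$. On $\mE$ it is regular. Moreover,
\[
\|S_{\bar\omega}(x,z')-S^*(x,z_x)\|_\infty\le\kappa/8+\sqrt p\,\ell=3\kappa/16 .
\]
The $\kappa/4$-neighborhood of the cube containing $S_{\bar\omega}(x,z')$ thus lies within $11\kappa/16$ of $S^*(x,z_x)$. By (A2)(ii), $\tau\ne0$ on this cube. So some point $z_0$ is selected, though it may differ from $z'$.

For this $z_0$, all points $S^*(x,z_0)+u_BJ$ lie within $\kappa/4$ of $S_{\bar\omega}(x,z_0)$. They therefore belong to a set on which $g^*$ has direction $\tau_0$. Since $|g^*|\le K$, each difference quotient in Step 2 is at least $\kappa h''(K)=2\nu$. \done

\section{Proof of Theorem \ref{th:2}}\label{sec:pf2}

Let $\mathcal A$ be the trivial $\sigma$-field in case (i) of (A5), and the $\sigma$-field generated by $Z_1,\ldots,Z_n$ in case (ii). Given $\mathcal A$, the functions $\psi$ and the event $\mE$ are fixed, the observations are independent, and each $X_i$ has law $P_X$. In both cases,
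\begin{equation}\label{eq:ET}
E(\mT\mid\mathcal A)=\int\Big[\int\psi(x,z)h'\{f^*(x,z)\}\,dQ_x(z)-\nu\|w(x)\|^2\Big]dP_X(x).
\end{equation}
For a pair $(\omega,\omega')$, put $W^2=\int\|w(x)\|^2dP_X(x)$. By (\ref{eq:psi}) and $\|w\|\le\sqrt p$, the $i$th summand of $\mT$ is at most $C\|w(X_i)\|$ in absolute value. It is thus bounded and has conditional variance at most $CW^2$. Let $u\ge1$ and $H=\log(|\Omega|^2|\Gamma|)+u$. By Bernstein's inequality, with conditional probability at least $1-2e^{-u}$, all triples $(\omega,\omega',\gamma)$ satisfy
\begin{equation}\label{eq:dev}
|\mT-E(\mT\mid\mathcal A)|\lesssim W(H/n)^{1/2}+H/n .
\end{equation}
We work on the intersection of this event with $\mE$.

Let $\omega^0\in\Omega$ approximate $\omega^*$ as in (\ref{eq:thin}), write $a^0=\alpha_{\omega^0}(x)$, and put
\[
\zeta^2=R_\alpha(\alpha_{\omega^0})+\frac1{dm^2}+\frac Hn .
\]
By Lemma~\ref{lem:soft}(a), (\ref{eq:thin}) and $m^{-2}\lesssim\log(en_d)/n_d\lesssim\phi_\omega(n_d)$,
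\begin{equation}\label{eq:zeta}
d\zeta^2\lesssim\phi_\omega(n_d)+u/n_d .
\end{equation}

First take $\omega=\omega^0$, with any $\omega'$ and $\gamma$. Then $w$ is orthogonal to $a^0$, so $|\la a^*,w\ra|\le\|a^*-a^0\|\,\|w\|$. Lemma~\ref{lem:mean}, (\ref{eq:ET}), (\ref{eq:dev}) and the Cauchy--Schwarz inequality give
\[
\mT(\omega^0,\omega',\gamma)\le CW\zeta+C\zeta^2-\nu W^2\lesssim\zeta^2 .
\]
Next take $\omega'=\omega^0$ and $\gamma=\gamma^*$, with any $\omega$. Now $\la a^0,w\ra=\|w\|^2$, so $\la a^*,w\ra\ge\|w\|^2-\|a^*-a^0\|\,\|w\|$. Since $2\nu\le\lambda\le K$, the same steps give
\[
\mT(\omega,\omega^0,\gamma^*)\ge\nu W^2-CW\zeta-C\zeta^2 .
\]
By definition, $\mT(\wt\omega,\omega^0,\gamma^*)\le\max_{\omega',\gamma}\mT(\omega^0,\omega',\gamma)$. Hence $W\lesssim\zeta$ for the pair $(\wt\omega,\omega^0)$. Lemma~\ref{lem:soft}(c) and the triangle inequality yield $R_\alpha(\alpha_{\wt\omega})\lesssim\zeta^2$. Use (\ref{eq:zeta}) and integrate over $u$. Since $dR_\alpha(\alpha_{\wt\omega})\lesssim1$ always, the event $\mE^c$ contributes at most $C/n_d$ to its expectation. This proves the first assertion.

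For the second, let $\mH$ consist of all $g\circ S_\omega$ with $g\in\mF_g^\circ(n)$ and $\omega\in\Omega$. Then $n^{-1}\log|\mH|\lesssim\phi_g(n)+\phi_\omega(n_d)$. Let $g^0$ be the admissible approximant of $g^*$. Lemma~\ref{lem:erm} is uniform over pairs, so it applies to $f=\wt g\circ S_{\wt\omega}$ and $f'=g^0\circ S_{\wt\omega}$. By (A1) and Lemma~\ref{lem:soft}(b),
\[
\|f'-f^*\|_P^2\lesssim\phi_g(n)+dR_\alpha(\alpha_{\wt\omega}).
\]
Thus $E\|f-f^*\|_P^2\lesssim\phi_g(n)+\phi_\omega(n_d)$. The second part of Proposition~\ref{pro:1}, together with the first assertion, completes the proof. \done

\section{Proof of Theorem \ref{th:3}}\label{sec:pf3}

We embed functions in a composition class as in Schmidt-Hieber (2020). A bounded coordinate can be passed through a layer by a smooth compactly supported function that equals the identity on a large interval. For large $K$, every class therefore contains any fixed smooth function of one coordinate, and any bounded family of affine ones.

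Let $u$ be a critical layer, and put $t=t_u$, $\beta=\beta_u$ and $\sigma=\beta_u^*/\beta_u$. Let $G$ be a function of $t$ input coordinates with $\beta$-H\"older norm bounded by a constant. Placing it in layer $u$ shows that the class contains $G$ if $\sigma=1$. If $0\le G\le1$, the class contains $G^\sigma$, as one sees by using $y\mapsto\min(|y|,1)^{\beta_v}$ in each later layer with $\beta_v<1$.

Below, $b$ is a smooth even function with values in $[0,1]$, with $b(0)=1$ and support in $(-1/4,1/4)^t$. Lemma~\ref{lem:tools}(c) verifies the conditions on $Z$ in all three parts.

\medskip\noindent{\bf Part (a).}
Let the channels $\xi_1,\ldots,\xi_d$ of $X$ be independent and uniform on $[-1,1]^T$. Take $g^*(s)=s_{1k}$ and set all scores other than $\omega_k$ to zero. In $\bR^t$, put $v_0=(1/4,0,\ldots,0)$, $v_1=3v_0$ and $b_i(y)=b(y-v_i)+b(y+v_i)$ for $i=0,1$. These two functions are even, have disjoint supports in $(-1,1)^t$, and are rearrangements of each other.

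Let $M=\lceil n_d^{1/(2\beta_u^*+t)}\rceil$, and cut $[-1,1]^t$ into $M^t$ equal cubes with centers $y_j$. For $\theta\in\{0,1\}^{M^t}$ and a small constant $c$, define a function of the first $t$ coordinates $y$ of a channel by
\[
\omega_k^\theta=\Big[cM^{-\beta}\sum_jb_{\theta_j}\{M(y-y_j)\}\Big]^\sigma\in\mG_{\omega_k}.
\]
Its maximum is $\epsilon=c^\sigma M^{-\beta_u^*}\le1$. Differences $\omega_k^\theta-\omega_k^{\theta'}$ have mean zero. Lemma~\ref{lem:soft}(a) therefore gives
\[
d\,E\|\alpha_{\omega^\theta}(X)-\alpha_{\omega^{\theta'}}(X)\|^2
\gtrsim(1-1/d)\,{\rm Var}\{(\omega_k^\theta-\omega_k^{\theta'})(\xi_1)\}
\gtrsim\epsilon^2M^{-t}\,{\rm Ham}(\theta,\theta').
\]

Up to a term free of $\theta$, the logit is $U_\theta/V_\theta$, where, with $Z_{lk}$ the entries of $Z$,
\[
U_\theta=\frac1d\sum_l(\xi_{l1}+Z_{lk})e^{\omega_k^\theta(\xi_l)},\qquad
V_\theta=\frac1d\sum_le^{\omega_k^\theta(\xi_l)} .
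\]
Here $|U_\theta|\le2e$ and $V_\theta\ge1$. Suppose $\theta$ and $\theta'$ differ only at $j$. Then $\Delta=e^{\omega_k^\theta}-e^{\omega_k^{\theta'}}$ integrates to zero and is symmetric about $y_j$. Hence $E\Delta(\xi_l)=E\{(\xi_{l1}+Z_{lk})\Delta(\xi_l)\}=0$, while $E\Delta(\xi_l)^2\lesssim\epsilon^2M^{-t}$. Both $U_\theta-U_{\theta'}$ and $V_\theta-V_{\theta'}$ are thus averages of $d$ independent centered terms. It follows that
\[
{\rm KL}\lesssim n\epsilon^2M^{-t}/d\le c^{2\sigma}.
\]
For small $c$, Lemma~\ref{lem:tools}(b) gives the lower bound $\epsilon^2/d\asymp d^{-1}\phi_\omega(n_d)$, up to a constant. The link is the same for all $\theta$, so the bound also holds when it is known.

\medskip\noindent{\bf Part (b).}
Let $r=\min(d,p)$, so that $t\le Tr$. Divide the channels into $r$ groups with proportions $\pi_j\ge1/(2r)$. Fix disjoint closed intervals $I_1,\ldots,I_p\subset[-1,1]$ of positive length. Let all channels in group $j$ equal $\xi_j$, where the $\xi_j$ are independent and uniform on $I_j\times[-1,1]^{T-1}$. Let $\omega_k^*$ be a smooth function of the first coordinate, equal to $\log2$ on $I_k$ and to zero on the other intervals.

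Then $\alpha^*$ is nonrandom, and for $k\le r$ the $k$th column of $X^\top\alpha^*$ is $(\pi_k\xi_k+\sum_j\pi_j\xi_j)/(1+\pi_k)$. The coefficient matrix
\[
{\rm diag}(1+\pi_k)^{-1}(I+\1\1^\top)\,{\rm diag}(\pi_j)
\]
and its inverse are bounded uniformly in $d$. So these $Tr$ entries are uniform on a parallelepiped of bounded volume that contains a cube of some constant side $4c_2$. The independent variable $\la\alpha^*,Z\ra$ lies in $[-c_2,c_2]$ with probability bounded below, by (A2)(i) and $\|\alpha^*\|\le\sqrt p$. Let $y$ consist of $t$ entries from the first $r$ columns of $S^*$. Its density is then bounded above, and is bounded below on a cube of side $2c_2$.

Cut this cube into $M^t$ equal cubes with centers $y_j$, where $M=\lceil n^{1/(2\beta+t)}\rceil$. With $y^{(1)}$ the first coordinate of $y$, put
\[
g_\theta=y^{(1)}+cM^{-\beta}\sum_j\theta_j\,b\{M(y-y_j)/c_2\},\qquad\theta\in\{0,1\}^{M^t}.
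\]
Since $\beta\ge1$, for small $c$ these functions are uniformly Lipschitz and increase along $J$ at rate at least $1/2$. They belong to $\mG_g$, since $\sigma=1$. The law of $S^*$ does not depend on $\theta$, and
\[
\|(g_\theta-g_{\theta'})\circ S^*\|_P^2\asymp c^2M^{-2\beta-t}\,{\rm Ham}(\theta,\theta').
\]
Neighbors thus have ${\rm KL}\lesssim c^2$. Lemma~\ref{lem:tools}(b) gives a lower bound of order $M^{-2\beta}\asymp\phi_g(n)$.

\medskip\noindent{\bf Part (c).}
For $\xi\in[-1/2,1/2]^T$, let the first $\lfloor d/2\rfloor$ channels equal $\xi+\1_T/2$ and let the others equal $\xi$. For $\eta\in[0,1]$, take $\omega_k(x_l)=\eta x_{lT}$ for every $k$. The weight matrix $a_\eta$ does not depend on $\xi$. In each column, the first group has total weight
\[
\mu_\eta=\frac{\pi e^{\eta/2}}{\pi e^{\eta/2}+1-\pi},\qquad\pi=\lfloor d/2\rfloor/d\in[1/3,1/2].
\]
Consequently $\mu_\eta-\mu_0\asymp\eta$, and
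\begin{equation}\label{eq:block}
\|a_\eta-a_0\|_1\asymp\sqrt d\,\|a_\eta-a_0\|\asymp\eta,\qquad
S_\omega=\xi\1_p^\top+(\mu_\eta/2+\la a_\eta,Z\ra)J .
\end{equation}

Let $\xi$ be uniform and take $g_\eta(s)=s_{T1}-\mu_\eta/2$. The logit is $\xi_T+\la a_\eta,Z\ra$, so the models with parameters $0$ and $\eta$ have ${\rm KL}\lesssim n\eta^2/d$. This is at most $1/2$ for $\eta^2=c\min(1,d/n)$ with $c$ small.

In either model, the coefficient of $J$ in (\ref{eq:block}) is independent of $\xi$ and lies in $[-1/8,5/8]$ with probability bounded below. Both laws of the pooled signal therefore dominate a constant multiple of the law of $\xi'\1_p^\top$, with $\xi'$ uniform on $[1/8,3/8]^T$. So in both models $R_g$ is at least a constant times the squared $L_2$ distance under this common law. In that distance, $g_0$ and $g_\eta$ are $(\mu_\eta-\mu_0)/2$ apart. Lemma~\ref{lem:tools}(b) with $I=1$ proves (c). \done

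\section{Proof of Theorem \ref{th:4}}\label{sec:pf4}

We use shared random signs in the design and the regression function, following Robins and Ritov (1997) and Robins et al.\ (2009). Keep the two groups of channels and the scores of (\ref{eq:block}). Let $M=\lceil n^{2/(T-1)}\rceil$ and $I=M^{T-1}\ge n^2$. Cut $[-1/2,1/2]^{T-1}$ into $I$ equal cubes with centers $y_j$, and let $\xi=(y_j,0)$ for a uniformly distributed index $j$.

Put $y(s)=(s_{t1}-s_{T1})_{t<T}$. This map is invariant under shifts along $J$, and $y(S_\omega)=y_j$ for every $\eta$ and $Z$. Let $\epsilon=M^{-\beta}/8$ and $c_3=1/\{8(p+2)\}$, and take the bump $b$ in dimension $T-1$. For $\theta\in\{-1,0,1\}^I$, define $g_{\eta,\theta}$ by
\[
h'\{g_{\eta,\theta}(s)\}=\frac12+c_3(s_{T1}-\mu_\eta/2)+\epsilon\sum_j\theta_j\,b[M\{y(s)-y_j\}].
\]
The right side lies in $[1/4,3/4]$ on $\mS$. Thus $g_{\eta,\theta}$ is a function of $T$ entries with bounded $\beta$-H\"older norm and bounded Lipschitz constant. It increases along $J$ at rate at least $4c_3$. The resulting spike probability is
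\[
\Pr(Y=1\mid j,Z=z)=1/2+c_3\la a_\eta,z\ra+\epsilon\theta_j .
\]

Let $v(z)=c_3\la a_\eta-a_0,z\ra/\epsilon$. By (\ref{eq:block}), we can choose $\eta\asymp\epsilon$ so that $|v|\le1/2$. Consider the following models.
\begin{itemize}
\item Under $P_1$, the weights are $a_\eta$, the link is $g_{\eta,0}$, and $Z$ is uniform and independent of $j$.
\item Under $P_{0,\theta}$, for $\theta\in\{-1,1\}^I$, the weights are $a_0$, the link is $g_{0,\theta}$, and $Z$ given $j$ has density $1+\theta_jv(z)$ with respect to the uniform law.
\end{itemize}
These densities lie in $[1/2,3/2]$, so Lemma~\ref{lem:tools}(c) gives (A2)(i) and the moment bound. Averaging over a uniform sign $\theta_j$ gives $E_\theta(1+\theta_jv)=1$ and
\[
E_\theta\big[\{1+\theta_jv(z)\}\{1/2+c_3\la a_0,z\ra+\epsilon\theta_j\}\big]
=1/2+c_3\la a_0,z\ra+\epsilon v(z)=1/2+c_3\la a_\eta,z\ra .
\]
The averaged law of $(Z,Y)$ given $j$ is therefore its law under $P_1$. Given that the $n$ observed indices are distinct, their signs are independent. On this event, the uniform mixture of the laws $P_{0,\theta}^n$ coincides with $P_1^n$. Their total variation distance is thus at most $\binom n2/I\le1/2$.

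The law of $X$ is the same in all these models. Given an estimator, choose whichever of $a_0$ and $a_\eta$ is nearer to it in $L_2(P_X)$. This test errs with probability at least $1/4$ under $P_1$ or under some $P_{0,\theta}$. On that event, $R_\alpha\ge\|a_\eta-a_0\|^2/4\asymp d^{-1}n^{-4\beta/(T-1)}$. \done

\section{Examples of Theorem \ref{th:2}}\label{sec:ex}

\textit{Additive model.} Suppose that each score is a sum of univariate $2$-H\"older functions. Assigning a large smoothness index to the outer sum gives $\phi_\omega(r)=r^{-4/5}$. If the link is additive in the same sense, the bound (\ref{eq:old}) is of order $n^{-13/20}+d^2n^{-4/5}$. Theorem~\ref{th:2} bounds the larger loss $R_g+dR_\alpha$ by $(d/n)^{4/5}$. The minimax risk for the weights is of order $d^{-1/5}n^{-4/5}$. It keeps this order when the link is any function of $Tp$ variables satisfying (A1) and (A2).

\textit{A new montage.} Let $\mu$ be a probability measure on $[-1,1]^T$. Suppose that two distinct training channels, chosen at random, have joint law at least $\kappa\,\mu\otimes\mu$. Consider a new recording with $d'$ channels, in which a randomly chosen channel has law at most $K\mu$. Let $R_\alpha'$ be the loss of the weights that $\wt\omega$ assigns to it. The identity
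\[
\min_c\frac1d\sum_l(v_l-c)^2=\frac1{2d^2}\sum_{l\ne l'}(v_l-v_{l'})^2
\]
and Lemma~\ref{lem:soft}(a) give
\[
d'R_\alpha'\lesssim\sum_k{\rm Var}_\mu(\wt\omega_k-\omega_k^*)\lesssim dR_\alpha(\alpha_{\wt\omega}).
\]
Hence $E(d'R_\alpha')\lesssim\phi_\omega(n/d)$, uniformly in $d'$ and without retraining.

\end{document}
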